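\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hel}{\mathrm{hel}}

\title{A Short Proof of Nearly Optimal Latent State Decoding\\ in Block MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Jedra, Lee, Prouti\`ere and Yun on episodic Block MDPs: spectral clustering followed by likelihood improvement misclassifies an exponentially small fraction of the contexts, and leads to accurate estimates of the model. Both stages are analyzed through one inequality for the number of transitions between two sets of contexts. That inequality is a Chernoff bound and a union bound, applied after conditioning on the latent states. The proof covers every episode length and every sample size that is superlinear in the number of contexts. We also make three small corrections to the procedure, and show by an example that the theorem fails for the uncorrected one.
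\end{abstract}

\section{Introduction}

In a Block MDP (BMDP), a learner observes contexts from a large set, while the dynamics depend only on a few latent states. Once the map from contexts to latent states is known, reinforcement learning takes place on a small state space. Jedra, Lee, Prouti\`ere and Yun \cite{JLPY} determined how well this map can be learned from $T$ episodes of length $H$. Their main theorem \cite[Theorem 3]{JLPY} concerns a two-stage algorithm. With $n$ contexts and $TH=\omega(n)$, it bounds the number of errors by
\[
O\Big(\sum_x \exp\big(-C\tfrac{TH}{n}I(x;\Phi)\big)\Big),
\]
where $I(x;\Phi)$ is the rate function of their lower bound and $C$ depends only on a regularity parameter. It also bounds the errors of the resulting model estimates. Their guarantees for reward-free learning rest on this theorem. The lower bound is a separate result, which we neither use nor revisit.

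The original proof occupies Appendices C and E--H of \cite{JLPY}, and part of Appendix D. In this paper we prove both parts of the theorem from first principles.

\paragraph{Contributions.} Each of the three long steps of the original argument is replaced by a short one.

\emph{1. Dependence.} The original proof studies the mixing of several auxiliary chains and develops a Bernstein inequality for Markov chains with restarts. We condition on the latent states and actions, which makes the contexts independent. Mixing is then needed only for a variance bound.

\emph{2. Spectral clustering.} The original proof obtains a sharp spectral norm bound from nets and from a decomposition into light and heavy couples. A crude bound suffices, and it follows deterministically from our inequality for pairs of sets.

\emph{3. Likelihood improvement.} The original proof constructs a core of well-behaved contexts by iterated deletion, and then uses the spectral norm again. Our inequality for pairs of sets shows directly that each iteration divides the number of errors by three, apart from one fixed exceptional set.

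\smallskip
We analyze the likelihood improvement exactly as it is printed in \cite{JLPY}. The initialization and the emission estimator receive small corrections, listed in Remark~\ref{rem:corr}.

\section{Models and Objectives}

\subsection{Episodic block MDPs}

A BMDP $\Phi=(p,q,f)$ has $S\ge2$ latent states, $A$ actions and a set $\cX$ of $n$ contexts. The decoding function $f$ splits $\cX$ into clusters $\cC_s=f^{-1}(s)$. The emission law $q(\cdot|s)$ is supported on $\cC_s$, and we write $q_x=q(x|f(x))$. Action $a$ leads from $x$ to $y$ with probability $p(f(y)|f(x),a)\,q_y$.

The data are $T$ independent episodes $(x_1,a_1,\dots,a_{H-1},x_H)$, $H\ge2$, in which actions are drawn independently and uniformly. Both $T$ and $H$ may depend on $n$. For an estimate $\hat f$, we permute its labels so that $\cE=\{x:\hat f(x)\ne f(x)\}$ is as small as possible.

\subsection{Assumptions}

The assumptions are those of \cite{JLPY}.

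\begin{assumption}\label{a1}
$S$, $A$ and $p$ are fixed as $n$ grows.
\end{assumption}
\begin{assumption}
$|\cC_s|=\alpha_sn$ for fixed $\alpha_s>0$.
\end{assumption}
\begin{assumption}
For a fixed $\eta>1$, all ratios of the following forms are at most $\eta$:
\[
\frac{\alpha_i}{\alpha_j},\qquad \frac{p(i|s,a)}{p(j|s,a)},\qquad \frac{p(s|i,a)}{p(s|j,a)},\qquad \frac{q_x}{q_y}\ \text{ with } f(x)=f(y).
\]
\end{assumption}
\begin{assumption}\label{a4}
The first context $x_1$ is uniform on $\cX$.
\end{assumption}

\subsection{The rate function}

Let $i=f(x)$, $j\ne i$ and $0<c<1/q_x$. Form a model $\Psi$ by moving $x$ to cluster $j$, giving it emission probability $cq_x$, and rescaling the other emission probabilities in clusters $i$ and $j$. Let $m^\Psi(s,a)$ be the expected fraction of steps $h<H$ with latent state $s$ and action $a$ under $\Psi$. Writing $\kl$ for the Bernoulli relative entropy, the definition in \cite[Appendix D]{JLPY} is
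\begin{align}
I_j(x;c)={}&n\sum_{s,a}m^\Psi(s,a)\,\kl\big(cq_xp(j|s,a),\,q_xp(i|s,a)\big)\notag\\
&+ncq_x\sum_a m^\Psi(j,a)\,\KL\big(p(\cdot|j,a)\,\|\,p(\cdot|i,a)\big),\label{eq:I}
\end{align}
and $I(x;\Phi)=\min_{j\ne i}\inf_cI_j(x;c)$. As in that paper, the condition $I(\Phi)>0$ means that $I(x;\Phi)>0$ for every $x$.

\paragraph{Notation.} Put $d=T(H-1)/n$, so that $d\le TH/n\le2d$. Let $N_a(x,y)$ count the transitions from $x$ to $y$ under action $a$. For a matrix $W$, let $W(U,V)$ be the sum of its entries over $U\times V$, and let $\|W\|$ be its operator norm. Set
\[
M_a=\EE N_a,\qquad N=\sum_aN_a,\qquad D=N+N^\top,\qquad \deg x=D(x,\cX).
\]
Unless we say otherwise, implicit constants may depend on $S,A,p,\eta$ and the approximation factor in Algorithm 1. We always take $n$ large, and ``w.h.p.'' means with probability $1-o(1)$.

\section{Decoding and Estimation Algorithms}

\subsection{Algorithms}

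\paragraph{Algorithm 1 (initial spectral clustering).}
\begin{enumerate}
\item For each $a$, find the $\gamma=\lfloor n\exp(-\frac{TH}{nA}\log\frac{TH}{nA})\rfloor$ contexts with the largest $N_a(x,\cX)+N_a(\cX,x)$. Set their rows and columns in $N_a$ to zero, obtaining $N_a'$. Let $\hat M_a$ be the rank-$S$ truncated singular value decomposition of $N_a'$.
\item Form $\hat M=[\hat M_1^\top\cdots\hat M_A^\top\mid\hat M_1\cdots\hat M_A]$. Row $x$ has an incoming half and an outgoing half. Let $\theta_x$ be the $\ell_1$ norm of the row. Divide each nonzero half by its own $\ell_1$ norm to obtain $\hat r_x$.
\item (Weighted $K$-medians.) Find a labeling $\hat f_1$ and centers $u_1,\dots,u_S$ that minimize $\sum_x\theta_x\|\hat r_x-u_{\hat f_1(x)}\|_1$ up to a constant factor.
\end{enumerate}

\paragraph{Algorithm 2 (iterative likelihood improvement).}
For $\ell=1,\dots,L=\lfloor\log(nA)\rfloor$, put $\hat\cC_s=\hat f_\ell^{-1}(s)$ and let $\hat f_{\ell+1}(x)$ be a label $j$ maximizing
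\[
\cL^{(\ell)}(x,j)=\sum_{s,a}\bigg[N_a(x,\hat\cC_s)\log\frac{N_a(\hat\cC_j,\hat\cC_s)}{N_a(\hat\cC_j,\cX)}+N_a(\hat\cC_s,x)\log\frac{N_a(\hat\cC_s,\hat\cC_j)}{N(\cX,\hat\cC_j)}\bigg].
\]
The output is $\hat f=\hat f_{L+1}$.

\paragraph{Estimating $p$ and $q$.}
For this step, compute $\hat f$ from the first $\lfloor T/2\rfloor$ episodes. With $\hat\cC_s=\hat f^{-1}(s)$, and with counts taken from the other episodes, set
\[
\hat p(s'|s,a)=\frac{N_a(\hat\cC_s,\hat\cC_{s'})}{N_a(\hat\cC_s,\cX)},\qquad
\hat q(y|s)=\frac{N(\cX,y)\one\{y\in\hat\cC_s\}}{N(\cX,\hat\cC_s)},
\]
where $0/0=0$.

\begin{remark}[Corrections]\label{rem:corr}
The procedure printed in \cite{JLPY} differs from the above in three places. It normalizes the two halves of a row together, it ranks contexts by departures alone when trimming, and it includes $x_1$ in $\hat q$. Appendix~\ref{app:corr} shows what goes wrong in each case. In particular, the printed procedure can misclassify $n/3$ contexts even when $T=n^3$.

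Our proof of Theorem~\ref{thm:main}(i) does cover the printed trimming when $TH\ge n\log n$. It covers the printed normalization when $H\to\infty$ or the emissions are uniform.
\end{remark}

\subsection{Performance guarantees}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, that $TH=\omega(n)$ and that $I(\Phi)>0$.

(i) With $C=1/(160\eta^{10})$, the output of Algorithms 1 and 2 satisfies, w.h.p.,
\[
|\cE|\le2\sum_{x\in\cX}\exp\Big(-C\frac{TH}{n}I(x;\Phi)\Big).
\]

(ii) W.h.p., for all $s$ and $a$, and with constants depending only on $\eta$,
\begin{align*}
\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1&\lesssim\sqrt{\frac{S^2A\log n}{TH}}+\frac{SA|\cE|}{n},\\
\|\hat q(\cdot|s)-q(\cdot|s)\|_1&\lesssim\sqrt{\frac{n}{TH}}+\frac{S|\cE|}{n}.
\end{align*}
\end{theorem}

These bounds imply those stated in \cite[Theorem 3]{JLPY}. When $\hat f$ uses only $\lfloor T/2\rfloor$ episodes, part (i) holds with $C/3$.

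\subsection{Outline of the proof}

The key inequality, proved in Appendix~\ref{app:disc}, is the following.

\begin{proposition}\label{prop:disc}
Under Assumptions \ref{a1}--\ref{a4}, if $d\to\infty$, then w.h.p., for all $a$ and all $U,V\subseteq\cX$,
\[
|N_a(U,V)-M_a(U,V)|\lesssim\sqrt d\,\max(|U|,|V|).
\]
\end{proposition}

After trimming, the same difference is trivially $O(d^{5/4}\min(|U|,|V|))$. The spectral norm of the noise is then bounded by the geometric mean $d^{7/8}$ of the two coefficients, whereas the signal has order $d$. Appendix~\ref{app:init} deduces the next statement, which is all we need from the first stage.

\begin{proposition}\label{prop:init}
Under the hypotheses of Theorem~\ref{thm:main}, w.h.p.\ $\hat f_1$ misclassifies $o(n)$ contexts.
\end{proposition}

For the second stage, let $\cB$ be the set of contexts that fail to be classified correctly with a small margin, even when the parameters and the neighbors' labels are known. A Chernoff bound shows that $\cB$ has the size claimed in the theorem. Any other context can be misclassified only if it shares far more than $\sqrt d$ transitions with the current error set. By Proposition~\ref{prop:disc}, such contexts are fewer than the current errors. Appendix~\ref{app:impr} gives the details, and Appendix~\ref{app:est} proves part (ii).

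\section{Related Work}

\paragraph{Clustering from Markovian data.}
The model, the algorithms and the theorem are due to Jedra et al.\ \cite{JLPY}. They build on work on labeled stochastic block models (SBMs) \cite{YP} and block Markov chains \cite{SPY,SS}. Van Vuren et al.\ \cite{VSWS} refine their analysis to obtain explicit failure probabilities for exact recovery, and allow $S$, $A$ and $p$ to vary with $n$. We keep from \cite{JLPY} the splitting into odd and even steps. The conditional independence that we combine with it is the usual one in hidden Markov models.

\paragraph{Discrepancy and spectral norms.}
Union bounds over pairs of sets are part of the Kahn--Szemer\'edi argument \cite{FKS,FO}, which \cite{JLPY} adapts. For sets of linear size, Proposition~\ref{prop:disc} is a cut-norm bound of the kind used in \cite{GV}. Another route to the sharp spectral norm, for independent edges, is Grothendieck--Pietsch factorization \cite{LLV}. Our Lemma~\ref{lem:norm} is a simple relative of the converse to the expander mixing lemma \cite{BL,Lev}. The passage from a matrix estimate to a clustering follows \cite{LR,GMZZ}.

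\paragraph{Iterative refinement.}
Bounding the new error by an oracle error plus a fraction of the old error is an established method \cite{GZ}. Two recent papers on SBMs are closest to our second stage. Liu, Wang and Yue \cite{LWY} prove such a recursion for variational EM, using the sharp spectral norm of the trimmed graph. Guo, Fang and Lu \cite{GFL} analyze majority updates using only the sparsity of small vertex sets, which is also the mechanism here. The Hellinger bound for the oracle test is standard; see, e.g., \cite{AS}.

\section{Conclusion}

One inequality for pairs of sets controls both stages of latent state decoding. The argument gives up the sharp intermediate results of \cite{JLPY}, namely the spectral norm bound and the rate for the first stage alone, because the final guarantee does not depend on them. We have not tried to optimize the constant $C$.

\appendix

\section{Expected Counts and the Rate Function}

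Let $w_x=\frac1{H-1}\sum_{h<H}\PP[x_h=x]$ and $w(\cC_s)=\sum_{x\in\cC_s}w_x$. Put $m(s,a)=w(\cC_s)/A$ and $\pi_j=\sum_{s,a}m(s,a)p(j|s,a)$. Each latent state $j$ has a forward law and a backward law on pairs $(s,a)$:
\[
F_j(s,a)=\frac{p(s|j,a)}{A},\qquad B_j(s,a)=\frac{m(s,a)p(j|s,a)}{\pi_j}.
\]
For $x\in\cC_i$,
\begin{equation}\label{eq:M}
M_a(x,y)=nd\,w_xF_i(f(y),a)\,q_y,\qquad
M_a(y,x)=nd\,q_x\pi_i\,B_i(f(y),a)\,\frac{w_y}{w(\cC_{f(y)})}.
\end{equation}
By regularity, $\alpha_s$ and $p(s'|s,a)$ lie in $[\frac1{\eta S},\frac\eta S]$, and so do their averages $w(\cC_s)$ and $\pi_s$. It follows that
\begin{equation}\label{eq:reg}
nq_x/S\in[\eta^{-2},\eta^2],\qquad nw_x\in[\eta^{-3},\eta^3],\qquad nq_x\pi_i\in[\eta^{-3},\eta^3].
\end{equation}
In particular, $M_a$ has rank at most $S$ and all its entries have order $d/n$.

Write $\hel(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is at most $\|P-Q\|_1$. Define
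\[
J_{ij}=\hel(F_i,F_j)+\hel(B_i,B_j),\qquad J_i=\min_{j\ne i}J_{ij}.
\]
The rate function enters the proof only through the next lemma.

\begin{lemma}\label{lem:rate}
We have $I(x;\Phi)\le16\eta^7J_{f(x)}$. If $I(\Phi)>0$, then $\min_iJ_i\ge\kappa$ for some $\kappa>0$ independent of $n$.
\end{lemma}

\begin{proof}
In \eqref{eq:I}, take $c=\pi_i/\pi_j\in[1/\eta,\eta]$. The ratio of the two arguments of $\kl$ is then $B_j(s,a)/B_i(s,a)\le\eta^2$. For $u\le1/2$, we have $\kl(ru,u)\le u(r-1)^2/(1-u)\le2u(r-1)^2$. Also $m^\Psi(s,a)\le2\eta/(SA)\le2\eta^2m(s,a)$, since $\Psi$ has the same $p$ as $\Phi$ and moves only one context. Hence, using \eqref{eq:reg} and $\KL\le\chi^2$,
\begin{align*}
I_j(x;c)&\le4\eta^2nq_x\pi_i\,\chi^2(B_j\|B_i)+\frac{2\eta^2nq_x}{S}\KL(F_j\|F_i)\\
&\le4\eta^5\big(\chi^2(B_j\|B_i)+\chi^2(F_j\|F_i)\big).
\end{align*}
If $P\le\eta^2Q$, then $\chi^2(P\|Q)=\sum(\sqrt P-\sqrt Q)^2(1+\sqrt{P/Q})^2\le4\eta^2\hel(P,Q)$. This proves the first claim.

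The number $J_{ij}$ depends on $n$ only through $m$. It is continuous on the compact set of probability vectors $m$ with entries at least $1/(\eta SA)$. Suppose that it vanishes somewhere on this set. Then $p(\cdot|i,a)=p(\cdot|j,a)$ and $p(i|s,a)=c\,p(j|s,a)$ for some $c$ and all $s,a$. This gives $I_j(x;c)=0$ on $\cC_i$, contrary to $I(\Phi)>0$.
\end{proof}

We also use a consequence of the triangle inequality: for vectors $u$ and $v\ne0$,
\begin{equation}\label{eq:normalize}
\Big\|\frac{u}{\|u\|_1}-\frac{v}{\|v\|_1}\Big\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}.
\end{equation}

\section{Proof of Proposition \ref{prop:disc} -- Transitions Between Two Sets}\label{app:disc}

\begin{lemma}\label{lem:var}
Let $Z$ count the transitions for which $(h,x_h,a_h,x_{h+1})$ lies in a given set. Then $\operatorname{Var}Z\le3\eta\,\EE Z$.
\end{lemma}

\begin{proof}
By independence it suffices to treat one episode. Write $Z=\sum_hZ_h$ as a sum of indicators. Any two rows of the transition matrix of $(x_h)$ agree up to a factor $\eta$. So two copies of this chain can be coupled to meet with probability at least $1/\eta$ at each step. For $k>h$, conditioning on the episode up to $x_{h+1}$ therefore changes the mean of $Z_k$ by at most $(1-1/\eta)^{k-h-1}$. Thus $\operatorname{Cov}(Z_h,Z_k)\le(1-1/\eta)^{k-h-1}\EE Z_h$, and summing gives $\operatorname{Var}Z\le(1+2\eta)\EE Z$.
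\end{proof}

Let $\cG$ be the $\sigma$-field generated by all latent states and actions. Given $\cG$, the contexts are independent. The first context of an episode is uniform on its cluster, and every later one follows the emission law of its cluster. Put $\bar N_a=\EE[N_a\mid\cG]$.

\begin{lemma}\label{lem:mgf}
For every real function $\phi(x,a,y)$,
\begin{equation}\label{eq:mgf}
\log\EE\Big[\exp\Big(\sum_{x,a,y}\phi(x,a,y)N_a(x,y)\Big)\Bigm|\cG\Big]\le\frac12\sum_{x,a,y}\bar N_a(x,y)\big(e^{2\phi(x,a,y)}-1\big).
\end{equation}
Moreover, on an event $\Omega\in\cG$ of probability $1-O(1/n)$, every entry of every $\bar N_a-M_a$ is $O(\sqrt d/n)$.
\end{lemma}

\begin{proof}
Transitions at odd steps involve disjoint pairs of positions, so they are independent given $\cG$. The same holds at even steps. Separate the two groups by Cauchy--Schwarz, factor each expectation, and apply $\log u\le u-1$ to each factor. This gives \eqref{eq:mgf}.

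For $x\in\cC_i$ and $y\in\cC_j$, we have $\bar N_a(x,y)=(Z'/|\cC_i|+q_xZ'')\,q_y$. Here $Z'$ and $Z''$ count the latent transitions $(i,a,j)$ at step $1$ and at later steps, respectively. There are $2S^2A$ such counts, each of variance at most $3\eta nd$. By Chebyshev's inequality, all lie within $n\sqrt d$ of their means with probability $1-O(1/n)$. Their coefficients are $O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disc}]
Condition on $\cG$ and assume that $\Omega$ holds. Fix $a,U,V$, let $k=\max(|U|,|V|)\ge1$, and put
\[
b=\log(en/k)\ge1,\qquad\lambda=b/\sqrt d,\qquad Y=(N_a-\bar N_a)(U,V).
\]
Note that $\bar N_a(U,V)\lesssim dk^2/n=dke^{1-b}$. Apply \eqref{eq:mgf} with $\phi$ equal to $\pm\lambda$ on $U\times\{a\}\times V$ and zero elsewhere. Since $e^u-1-u\le u^2e^{|u|}/2$,
\[
\log\EE[e^{\pm\lambda Y}\mid\cG]\le\bar N_a(U,V)\,\lambda^2e^{2\lambda}\lesssim k\,b^2e^{-b+2b/\sqrt d}.
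\]
For $d\ge16$, the left side is therefore at most $Kk$ for a constant $K$. By Markov's inequality,
\[
\PP\big[\,|Y|>(K+4)\sqrt d\,k\bigm|\cG\big]\le2e^{Kk-(K+4)kb}\le2e^{-4kb}.
\]
At most $(en/k)^{2k}=e^{2kb}$ pairs $(U,V)$ have this value of $k$. Also $kb\ge\log n$, because $k\log(en/k)$ increases on $[1,n]$. The total failure probability over $a,k,U,V$ is thus at most $2A/n$. Finally, $|(\bar N_a-M_a)(U,V)|\lesssim\sqrt d\,k^2/n\le\sqrt d\,k$ on $\Omega$.
\end{proof}

\section{Proof of Proposition \ref{prop:init} -- Initial Spectral Clustering}\label{app:init}

\begin{lemma}\label{lem:norm}
Let $W$ be a real matrix and $\beta,\Delta>0$. Suppose that, for all $U$ and $V$,
\[
|W(U,V)|\le\beta\max(|U|,|V|)\quad\text{and}\quad|W(U,V)|\le\Delta\min(|U|,|V|).
\]
Then $\|W\|\lesssim\sqrt{\beta\Delta}$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector, and rank its coordinates by decreasing absolute value. For $i\ge0$, let $u^i$ keep the coordinates with ranks in $[2^i,2^{i+1})$, and put $a_i=2^{i/2}\|u^i\|_\infty$. Then $a_0\le1$ and $a_i^2\le2\|u^{i-1}\|_2^2$ for $i\ge1$, so $\sum a_i^2\le3$. Define $v^j$ and $b_j$ in the same way for a unit vector $v$.

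A bilinear form on a product of cubes is maximized at sign vectors, and a sign vector is a difference of two indicators. Hence
\[
|(u^i)^\top Wv^j|\le4a_ib_j\,t_{|i-j|},\qquad t_k=\min(\beta2^{k/2},\Delta2^{-k/2}).
\]
By Cauchy--Schwarz, the sum of $a_ib_j$ over pairs with a given value of $i-j$ is at most $3$. So $|u^\top Wv|\le24\sum_{k\ge0}t_k$. Each $t_k$ is at most $\sqrt{\beta\Delta}$, and the sequence consists of at most two geometric progressions, with ratios $2^{\pm1/2}$. Its sum is $O(\sqrt{\beta\Delta})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
\emph{Trimming.} On $\Omega$, \eqref{eq:mgf} gives $\EE[e^{\deg x}\mid\cG]\le e^{O(d)}$. The conditional expected number of contexts with $\deg x>d^{5/4}$ is therefore at most
\begin{equation}\label{eq:trim}
n\exp\big(O(d)-d^{5/4}\big)=o\Big(n\exp\big(-\tfrac{TH}{nA}\log\tfrac{TH}{nA}\big)\Big).
\end{equation}
This number is an integer, so by Markov's inequality it is at most $\gamma$ w.h.p. In that case all row and column sums of $N_a'$ are at most $d^{5/4}$.

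\emph{Low-rank approximation.} Let $M_a'$ be $M_a$ with the trimmed rows and columns set to zero. By Proposition~\ref{prop:disc} and the preceding step, Lemma~\ref{lem:norm} applies to $N_a'-M_a'$ with $\beta=O(\sqrt d)$ and $\Delta=2d^{5/4}$. Since $\gamma=o(n)$,
\begin{equation}\label{eq:op}
\|N_a'-M_a\|\le\|N_a'-M_a'\|+\|M_a'-M_a\|_F\lesssim d^{7/8}+d\sqrt{\gamma/n}=o(d).
\end{equation}
As $M_a$ has rank at most $S$, we have $\|\hat M_a-N_a'\|\le\|M_a-N_a'\|$. Thus $\hat M_a-M_a$ has norm $o(d)$ and rank at most $2S$. Its Frobenius norm is $o(d)$, so the absolute values of its entries sum to $o(nd)$.

\emph{Clustering.} Assemble $M$ from the $M_a$ in the same way as $\hat M$. Let $e_x$ be the $\ell_1$ norm of row $x$ of $\hat M-M$, so that $\sum_xe_x=o(nd)$. By \eqref{eq:M}, both halves of row $x$ of $M$ have $\ell_1$ norm of order $d$. Normalizing them gives a vector $r_{f(x)}$ that depends only on $f(x)$, and for $i\ne j$,
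\[
\|r_i-r_j\|_1=\|B_i-B_j\|_1+\|F_i-F_j\|_1\ge J_{ij}\ge\kappa.
\]
By \eqref{eq:normalize}, $\|\hat r_x-r_{f(x)}\|_1\lesssim\min(1,e_x/d)$. Also $\theta_x\lesssim d+e_x$. So the labeling $f$ with centers $r_i$ has cost $O(\sum_xe_x)=o(nd)$, and the output has cost $o(nd)$ too. The triangle inequality gives
\[
\sum_x\theta_x\|u_{\hat f_1(x)}-r_{f(x)}\|_1=o(nd).
\]
Since $\sum_xe_x=o(nd)$, all but $o(n)$ contexts have $\theta_x\gtrsim d$. Hence all but $o(n)$ contexts satisfy $\|u_{\hat f_1(x)}-r_{f(x)}\|_1<\kappa/2$. The $S$ open balls of radius $\kappa/2$ around the $r_i$ are disjoint. Each contains a center, because each cluster has linear size, and so each contains exactly one. Under this matching of labels, $\hat f_1$ makes $o(n)$ errors.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(i) -- Iterative Likelihood Improvement}\label{app:impr}

Match the labels of $\hat f_1$ to those of $f$, and let $\cE_\ell=\{x:\hat f_\ell(x)\ne f(x)\}$. By Proposition~\ref{prop:init}, there is a deterministic sequence $\delta\to0$ such that $|\cE_1|\le\delta n$ w.h.p. We may assume that $\delta\ge d^{-1/2}$. Put $\varepsilon=\sqrt\delta$. Define the oracle score and the exceptional set by
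\begin{gather*}
\cL^*(x,j)=\sum_{s,a}\big[N_a(x,\cC_s)\log p(s|j,a)+N_a(\cC_s,x)\log B_j(s,a)\big],\\
\cB=\big\{x:\ \cL^*(x,f(x))-\cL^*(x,j)\le\varepsilon(d+\deg x)\text{ for some }j\ne f(x)\big\}.
\end{gather*}

\begin{lemma}\label{lem:bad}
W.h.p., $|\cB|\le R$, where $R=\sum_x\exp\big(-dJ_{f(x)}/(5\eta^3)\big)$.
\end{lemma}

\begin{proof}
Condition on $\cG$ and assume that $\Omega$ holds. Fix $x\in\cC_i$ and $j\ne i$, and define
\[
4\phi(z,a,y)=\one\{z=x\}\Big(\varepsilon+\log\frac{F_j(f(y),a)}{F_i(f(y),a)}\Big)+\one\{y=x\}\Big(\varepsilon+\log\frac{B_j(f(z),a)}{B_i(f(z),a)}\Big).
\]
The inequality in the definition of $\cB$ reads $\sum\phi(z,a,y)N_a(z,y)\ge-\varepsilon d/4$. By Markov's inequality, the logarithm of its probability is at most $\varepsilon d/4$ plus the right side of \eqref{eq:mgf}.

The function $\phi$ is bounded, and it is supported on the transitions at $x$, whose expected number is $O(d)$. So replacing $\bar N_a$ by $M_a$ and $\varepsilon$ by $0$ changes the bound by $o(d)$. The loops $z=y=x$ have expected number $O(d/n)$, so counting them separately as departures and as arrivals also costs $o(d)$. These errors are uniform in $x$. By \eqref{eq:M} and \eqref{eq:reg}, what remains is
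\[
\frac{nd}{2}\Big[w_x\sum_{s,a}\big(\sqrt{F_iF_j}-F_i\big)+q_x\pi_i\sum_{s,a}\big(\sqrt{B_iB_j}-B_i\big)\Big]\le-\frac{dJ_{ij}}{4\eta^3},
\]
where we used $\sum(\sqrt{PQ}-P)=-\hel(P,Q)/2$. Since $J_i\ge\kappa$,
\[
\EE\big[\,|\cB|\bigm|\cG\big]\le S\sum_x\exp\Big(-\frac{dJ_{f(x)}}{4\eta^3}+o(d)\Big)=o(R).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:step}
On the event of Proposition~\ref{prop:disc}, if $|\cE_\ell|\le\delta n$, then $|\cE_{\ell+1}|\le|\cB|+|\cE_\ell|/3$.
\end{lemma}

\begin{proof}
Since $\sqrt d\le\delta d$, Proposition~\ref{prop:disc} gives
\[
N_a(\hat\cC_j,\hat\cC_s)=M_a(\hat\cC_j,\hat\cC_s)+O(n\sqrt d)=(1+O(\delta))\,M_a(\cC_j,\cC_s).
\]
The two logarithms in $\cL^{(\ell)}$ are thus within $O(\delta)$ of the bounded numbers $\log p(s|j,a)$ and $\log B_j(s,a)$. A transition at $x$ contributes $O(\delta)$ to $\cL^{(\ell)}-\cL^*$ if its other endpoint is labeled correctly, and $O(1)$ otherwise. Hence, for all $x$ and $j$,
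\[
|\cL^{(\ell)}(x,j)-\cL^*(x,j)|\lesssim\delta\deg x+D(x,\cE_\ell).
\]
Let $U=\cE_{\ell+1}\setminus\cB$. For $x\in U$, this perturbation has overturned a margin of $\varepsilon(d+\deg x)$. Since $\delta=o(\varepsilon)$, we must have $D(x,\cE_\ell)\gtrsim\varepsilon d$. Sum over $U$ and use Proposition~\ref{prop:disc} again:
\[
\varepsilon d\,|U|\lesssim D(U,\cE_\ell)\lesssim\frac dn|U||\cE_\ell|+\sqrt d\,(|U|+|\cE_\ell|)\lesssim\delta d\,(|U|+|\cE_\ell|).
\]
Thus $|U|\lesssim\varepsilon(|U|+|\cE_\ell|)$, which gives $|U|\le|\cE_\ell|/3$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
W.h.p., $|\cE_1|\le\delta n$ and the conclusions of Proposition~\ref{prop:disc} and Lemma~\ref{lem:bad} hold. Then $|\cB|\le ne^{-\kappa d/(5\eta^3)}\le2\delta n/3$, so by induction Lemma~\ref{lem:step} applies at every iteration. Since $\log3>1$,
\[
|\cE|\le|\cE_{L+1}|\le\tfrac32|\cB|+3^{-L}n=\tfrac32|\cB|+o(1).
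\]
Cardinalities are integers, so $|\cE|\le2|\cB|\le2R$. Finally, Lemma~\ref{lem:rate} and $d\ge TH/(2n)$ give
\[
\frac{dJ_{f(x)}}{5\eta^3}\ge\frac{1}{160\eta^{10}}\,\frac{TH}{n}\,I(x;\Phi).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}(ii) -- Estimation of $p$ and $q$}\label{app:est}

Condition on the first half of the data, which fixes $\hat f$ and $\cE$. In this appendix $N_a$, $M_a$ and $d$ refer to the second half, so $nd\ge TH/4$. Implicit constants depend only on $\eta$.

Let $Z$ count the transitions with an endpoint in $\cE$. By \eqref{eq:reg}, its mean has order $d|\cE|$. Lemma~\ref{lem:var} and Chebyshev's inequality give $Z\lesssim d|\cE|$ with probability $1-O(1/d)$. (If $\cE$ is empty, then $Z=0$.)

\emph{Transitions.} The vector $(M_a(\cC_s,\cC_{s'}))_{s'}$ equals $k\,p(\cdot|s,a)$, where $k=nd\,m(s,a)\gtrsim nd/(SA)$. By Lemma~\ref{lem:var}, w.h.p.\ every $N_a(\cC_s,\cC_{s'})$ is within $\sqrt{M_a(\cC_s,\cC_{s'})\log n}$ of its mean. These deviations sum over $s'$ to at most $\sqrt{Sk\log n}$. Replacing the true clusters by the estimated ones changes the count vector by at most $2Z$ in $\ell_1$. By \eqref{eq:normalize},
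\[
\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1\le2\sqrt{\frac{S\log n}{k}}+\frac{4Z}{k}\lesssim\sqrt{\frac{S^2A\log n}{TH}}+\frac{SA|\cE|}{n}.
\]

\emph{Emissions.} Let $k'=N(\cX,\cC_s)$. By Lemma~\ref{lem:var}, $k'\gtrsim nd/S$ w.h.p. Given $\cG$, the arrivals in $\cC_s$ are $k'$ independent samples from $q(\cdot|s)$. Apply Hoeffding's inequality to each subset of $\cC_s$. With failure probability at most $2^{|\cC_s|}e^{-2|\cC_s|}$, the empirical law of these samples is within $2\sqrt{|\cC_s|/k'}$ of $q(\cdot|s)$ in $\ell_1$. Replacing $\cC_s$ by $\hat\cC_s$ changes the count vector by at most $Z$. By \eqref{eq:normalize},
\[
\|\hat q(\cdot|s)-q(\cdot|s)\|_1\le2\sqrt{\frac{|\cC_s|}{k'}}+\frac{2Z}{k'}\lesssim\sqrt{\frac{n}{TH}}+\frac{S|\cE|}{n}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{On the Corrections to the Procedure}\label{app:corr}

This appendix justifies Remark~\ref{rem:corr}. It is not used in the proof of Theorem~\ref{thm:main}.

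\subsection{Normalization}

Because $x_1$ is uniform, the ratio of arrivals to departures can vary within a cluster. If whole rows are normalized, $K$-medians may cluster by this ratio.

Take $A=1$, $H=2$, $T=n^3$ and three clusters of equal size. For a small fixed $\tau>0$, let
\[
p=\frac18\begin{pmatrix}4&2&2\\2&3+\tau&3-\tau\\2&3-\tau&3+\tau\end{pmatrix}.
\]
Let $nq_x$ equal $3/2$ on one half $\cC_1'$ of $\cC_1$, $9/2$ on the other half $\cC_1''$, and $3$ on $G=\cC_2\cup\cC_3$. The assumptions hold with $\eta=3$, and $I(\Phi)>0$ because the rows of $p$ are distinct.

\begin{proposition}
In this BMDP, the procedure printed in \cite{JLPY} has $|\cE|\ge n/3$ w.h.p.
\end{proposition}

\begin{proof}
Nothing is trimmed. Each $N(x,y)$ is binomial with mean of order $n$, so w.h.p.\ all entries are within a factor $1+o(1)$ of their means.

The incoming half of row $x$ of $M$ carries a fraction $1/3$, $3/5$ or $1/2$ of the row's mass, according as $x$ lies in $\cC_1'$, $\cC_1''$ or $G$. After normalization of whole rows, these three groups have diameter $O(\tau)$ and mutual distances at least $1/5$. Apply the clustering argument of Appendix~\ref{app:init} to this partition, whose cost is $O(\tau nd)$. It shows that $\hat f_1$ agrees with $(\cC_1',\cC_1'',G)$ outside $O(\tau n)$ contexts.

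Now consider an iteration from any labeling that has $G$ as a class; empty classes are never selected. Up to factors $1+o(1)$, there are only two pairs of normalized outgoing and incoming count vectors. One is shared by the contexts and classes in $\cC_1$, and the other by $G$ and its contexts. The two outgoing laws give $\cC_1$ mass $1/2$ and $1/4$. By Pinsker's inequality, every context prefers the classes on its own side by a margin of order $d$, uniformly in $\tau$. So $G$ is again a class.

Starting from $\hat f_1$ instead of $(\cC_1',\cC_1'',G)$ changes the scores by $O(\tau d)$, which is below the margin for small $\tau$. Hence $G$ is a class after every iteration, and at least one of $\cC_2,\cC_3$ is entirely misclassified.
\end{proof}

The difficulty disappears if $w_x/q_x$ is constant on each cluster up to a factor $1+o(1)$. This holds for uniform emissions. It also holds when $H\to\infty$, since then $w_x=(1+o(1))q_x\pi_{f(x)}$. In both cases a normalized row of $M$ is, up to $o(1)$, the vector $r_{f(x)}$ with its halves rescaled by factors of order one that depend only on $f(x)$. These $S$ vectors remain separated, by \eqref{eq:normalize} applied to each half. So Appendix~\ref{app:init} applies to the printed normalization.

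\subsection{Trimming}

Ranking by departures does not control column sums. Take $A=1$, $H=2$ and $d\sim\log\log n$, and condition on the first contexts, which determine the trimmed set. W.h.p.\ at least $n/2$ untrimmed contexts have a departure. Choose one departure from each. Their destinations are independent, and each takes every value with probability of order $1/n$. By the classical maximum-load estimate for balls in bins, w.h.p.\ some untrimmed context receives $\gtrsim\log n/\log\log n$ of them. Its column has Euclidean norm much larger than $d$. Thus \eqref{eq:op} fails for the printed ranking, as does the sharper bound in \cite{JLPY}.

If $TH\ge n\log n$, the left side of \eqref{eq:trim} tends to zero. Then w.h.p.\ no degree exceeds $d^{5/4}$, and our proof works for any ranking.

\subsection{The emission estimator}

In the three-cluster example, suppose that $\hat f=f$ and that $\hat q$ also counts $x_1$. Then $\hat q(\cdot|1)$ approaches the average of $q(\cdot|1)$ and the uniform law on $\cC_1$. Its $\ell_1$ error tends to $1/4$, although $\sqrt{n/(TH)}\to0$. Counting only arrivals removes this bias.

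\end{document}
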